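# Saddle Avoidance by Sampling Alone: a Flatness Theorem for Stochastic DCA and its Application to Group Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit points of stochastic DCA (SDCA) are known to be critical, which does not rule out saddle points. The sampling noise of the method vanishes at every critical point, so the classical noise-based avoidance theorems do not apply. We show that this vanishing noise still restricts the possible limits severely. Consider locally analytic data, any batch smaller than the full sample and any starting point. Almost surely, SDCA converges to a nondegenerate critical point only by entering, in finite time, a *flat* (an affine subspace in dual coordinates) on which that point is a strict local minimizer. For globally analytic data and batch size one, a rank condition on the first two iterates then guarantees that almost surely every nondegenerate limit point is a strict local minimizer. For twice continuously differentiable data and batch size one, we also exclude degenerate saddles, from every noncritical start, under an irreducibility condition. Finally we treat multiclass logistic regression with the exponential $\ell_{2,0}$ approximation, for almost every design with enough samples per class. From every centered start, SDCA almost surely diverges, becomes constant, or converges to a strict local minimizer.

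## 1. Introduction

This paper is about the large-sum DC (Difference of Convex functions) program

$$\min_{x\in\mathbb R^m}\Big\{f(x)=g(x)-h(x)\Big\},\qquad h=\frac1n\sum_{i=1}^n h_i,\quad n\ge2. \tag{1}$$

The motivating instance is due to Le Thi et al. (2017). There $f$ is the average of losses $f_i$ with $L$-Lipschitz gradients, plus an approximation $\lambda\tilde p$ of the $\ell_{2,0}$ penalty. With $\tilde p(x)=\sum_j(1-e^{-\alpha\|x_{(j)}\|})$ and $\rho>L$, their decomposition is

$$g(x)=\frac\rho2\|x\|^2+\lambda\alpha\sum_j\|x_{(j)}\|,\qquad h_i=g-f_i-\lambda\tilde p. \tag{2}$$

Their stochastic DCA stores one gradient for each $h_i$ and refreshes a random batch at each iteration. It belongs to the same family as incremental EM (Neal & Hinton, 1998), Finito (Defazio et al., 2014) and MISO (Mairal, 2015). They proved that its limit points are almost surely critical. Later work on such methods gives convergence rates (Latafat et al., 2022) and better complexity bounds (Nguyen et al., 2025). Modified versions of DCA reach directional stationary points (Pang et al., 2017; Le Thi et al., 2026). All these guarantees are of first order, and a smooth saddle satisfies them.

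Two mechanisms are commonly used to exclude saddles. The first is noise that excites an unstable direction at the saddle (Pemantle, 1990; Brandière & Duflo, 1996). Variance reduction removes this noise, and perturbations are then added on purpose (Ge et al., 2019). The second is random initialization (Lee et al., 2019; Davis & Drusvyatskiy, 2022), recently extended to stochastic recursions without excitation (Qiu et al., 2026). It leaves an unknown null set of bad starting points.

Closest to our work is that of Chen et al. (2023), who treat randomized coordinate descent from a prescribed start. They use step sizes drawn from a continuous distribution and a hypothesis on the linearized random dynamics. In SDCA the only randomness is the choice among finitely many batches, and the linearized noise may have no unstable component at all.

**Paper's contribution:** We analyze SDCA with no modification.

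- Theorem 1 shows that, for locally analytic data, a nondegenerate saddle can attract SDCA only along a flat on which it is a minimizer. No excitation is assumed, and the theorem holds even when all $h_i$ are equal. It holds for every batch size $b\le n-1$ and fails for DCA, where $b=n$.
- Theorem 2 gives, for globally analytic data and $b=1$, a condition that can be checked with two passes over the data and that excludes all nondegenerate saddles at once.
- Theorem 3 covers $C^2$ data and degenerate saddles, for $b=1$ and under an irreducibility condition.
- Theorem 4 applies Theorem 1 to the classification model of Le Thi et al. (2017), for generic designs with enough samples per class.

The main new ingredient is an algebraic rigidity property of the stored gradients (Step 3 of the proof of Theorem 1). Expansion on average, and the principle that nonrandom stable directions force an invariant structure, are ideas from random dynamics (Furstenberg & Kifer, 1983; Dolgopyat & Krikorian, 2007; Brown & Rodriguez Hertz, 2017).

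Section 2 contains the general results, Section 3 the application, and Section 4 the conclusions.

## 2. Limit points of stochastic DCA

### 2.1. Outline of stochastic DCA

Throughout, $g,h_1,\dots,h_n:\mathbb R^m\to\mathbb R$ are strongly convex with modulus $\mu>0$, each $h_i$ is $C^1$, and $\inf f>-\infty$. We write $g^*$ for the convex conjugate and $\bar v$ for the mean of $v_1,\dots,v_n$. A point $x$ is *critical* if $\nabla h(x)\in\partial g(x)$, that is, if $x=\nabla g^*(\nabla h(x))$.

> **Algorithm 1** SDCA (Le Thi et al., 2017)
>
> **Initialization:** Choose $x^0$ and set $v_i^0=\nabla h_i(x^0)$ for all $i$.
>
> **For** $l=0,1,\dots$
> 1. Compute $x^{l+1}=\arg\min_x\{g(x)-\langle\bar v^l,x\rangle\}=\nabla g^*(\bar v^l)$.
> 2. Draw $s_{l+1}$ uniformly among the subsets of $\{1,\dots,n\}$ of size $b$, independently of the past.
> 3. Set $v_i^{l+1}=\nabla h_i(x^{l+1})$ for $i\in s_{l+1}$, and $v_i^{l+1}=v_i^l$ otherwise.

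Let $\mathcal F_l=\sigma(s_1,\dots,s_l)$. Let $x_i^l$ be the point at which $v_i^l$ was computed, and let $\xi^l=(x^{l+1}-x_i^l)_{i\le n}$ be the vector of *lags*.

We recall the descent argument of Le Thi et al. (2017), in dual form. Put

$$\Phi(v)=\min_x\Big\{g(x)-\frac1n\sum_i\big[\langle v_i,x\rangle-h_i^*(v_i)\big]\Big\}=\frac1n\sum_ih_i^*(v_i)-g^*(\bar v)\ \ge\ \inf f .$$

Evaluating the new minimand at $x^{l+1}$ gives, from any table $v^l$,

$$\Phi(v^{l+1})\le\Phi(v^l)-\frac{\mu}{2n}\sum_{i\in s_{l+1}}\|\xi_i^l\|^2. \tag{3}$$

Hence $\mathbb E\sum_l\|\xi^l\|^2<\infty$. Almost surely, therefore, $\xi^l\to0$, $x^{l+1}-x^l\to0$, and all limit points are critical.

**Definition 1.** A critical point $x^*$ is *nondegenerate* if it lies in a linear subspace $\mathcal L$ such that:

- (N1) $\nabla g^*$ maps a neighborhood of $\nabla h(x^*)$ into $\mathcal L$;
- (N2) the restrictions of $g$ and of the $h_i$ to $\mathcal L$ are real analytic near $x^*$;
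- (N3) $A-B$ is nonsingular, where $A$ and $B_i$ are the Hessians of these restrictions at $x^*$, and $B=\frac1n\sum_iB_i$.

It is a *saddle* if $A-B$ has a negative eigenvalue.

For smooth problems $\mathcal L=\mathbb R^m$. For (2), $\mathcal L$ consists of the vectors supported on the nonzero groups of $x^*$. Then (N1) is strict complementarity: $\|\nabla h(x^*)_{(j)}\|<\lambda\alpha$ for every zero group.

For $x$ near $x^*$, the point $x^+=\nabla g^*(\nabla h(x))$ lies in $\mathcal L$, is near $x^*$, and satisfies $f(x^+)\le f(x)-\frac\mu2\|x^+-x\|^2$. It follows that $x^*$ is an isolated critical point. It also follows that $x^*$ is a strict local minimizer of $f$ on $\mathbb R^m$ unless it is a saddle. In particular, there are at most countably many nondegenerate critical points.

**Definition 2.** The *trapping subspace* $U$ of $x^*$ is the largest subspace of $\mathcal L$ that is invariant under every $A^{-1}B_i$ and on which $A-B$ is positive definite. The *trapping flat* is

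$$\mathcal M=\{x\in\mathcal L\text{ near }x^*:\ \nabla g_{\mathcal L}(x)-\nabla g_{\mathcal L}(x^*)\in AU\},$$

where $g_{\mathcal L}$ is the restriction of $g$.

A largest subspace exists because, for an invariant subspace, positivity means being spanned by eigenvectors of $A^{-1}B$ with eigenvalues below one. The manifold $\mathcal M$ has tangent space $U$, so $x^*$ is a strict local minimizer of $f$ on $\mathcal M$. If $g_{\mathcal L}$ is quadratic, then $\mathcal M$ is a piece of $x^*+U$.

### 2.2. The flatness theorem

**Theorem 1.** *Let $1\le b\le n-1$ and let $x^0$ be arbitrary. Almost surely, if a nondegenerate critical point $x^*$ is a limit point of SDCA, then*

*a) $x^l\to x^*$;*

*b) for all large $l$ and all $i$, the orthogonal projection of $v_i^l-\nabla h_i(x^*)$ on $\mathcal L$ belongs to $AU$;*

*c) $x^l\in\mathcal M$ for all large $l$. In particular, if $U=\{0\}$, then $x^l=x^*$ for all large $l$.*

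*Proof.* a) The steps tend to zero. If the sequence did not converge to $x^*$, it would have a limit point on every small sphere around $x^*$. This is impossible because $x^*$ is an isolated critical point.

Part c) follows from b) by averaging over $i$. We prove b) in six steps, and may assume $U\ne\mathcal L$.

**Step 1: reduction.** Let $X^l=(X_i^l)_i$ be the table of the projections in b). Choose linear coordinates on $\mathcal L$ in which $A=\mathrm{Id}$. From now on all functions are restricted to $\mathcal L$, and $\Phi$ is formed from the restrictions. Put

$$t_i(y)=\nabla h_i\big(\nabla g^*(\nabla h(x^*)+y)\big)-\nabla h_i(x^*),\qquad \varphi_s(X)_i=\begin{cases}t_i(\bar X),&i\in s,\\ X_i,&i\notin s.\end{cases}$$

These maps are analytic near $0$, with $t_i(0)=0$ and $Dt_i(0)=B_i\succ0$. By (N1), a run converging to $x^*$ satisfies $X^l\to0$ and $X^{l+1}=\varphi_{s_{l+1}}(X^l)$ for all large $l$.

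A *word* $w$ is a finite sequence of batches, and a subscript $w$ denotes the corresponding composition. A word is *covering* if its batches cover $\{1,\dots,n\}$.

**Step 2: the linearized method.** Regard $\Phi$ as a function of $X$, normalized by $\Phi(0)=0$. Then $\Phi=\frac12q+O(\|X\|^3)$, where

$$q(X)=\frac1n\sum_i\langle X_i,B_i^{-1}X_i\rangle-\|\bar X\|^2 .$$

With $r_i(X)=\bar X-B_i^{-1}X_i$, the associated symmetric bilinear form is $q(X,X')=-\frac1n\sum_i\langle r_i(X),X_i'\rangle$.

The derivative of $\varphi_s$ at $0$ is $\Lambda_s=\mathrm{Id}+\sum_{i\in s}N_i$, where $N_iX$ has $B_ir_i(X)$ in block $i$ and zero elsewhere. Since $q(X',N_iX)=-\frac1n\langle r_i(X'),B_ir_i(X)\rangle$, *each $\Lambda_s$ is self-adjoint for $q$*. Expanding the square gives

$$q(\Lambda_sX)\le q(X)-\frac1n\sum_{i\in s}\langle r_i(X),B_ir_i(X)\rangle. \tag{4}$$

The subspaces $T=U^n$ and $T^\perp=(U^\perp)^n$ are invariant under all $\Lambda_s$. We need three facts.

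*(i) If $w$ is covering and $X\neq0$, then $q(\Lambda_wX)<q(X)$.* Otherwise, by (4), no step moves $X$ and all $r_i(X)$ vanish. Then $X_i=B_i\bar X$ and $\bar X=B\bar X$, so $X=0$ by (N3).

*(ii) $q$ is positive definite on $T$.* For a given mean $\bar X$, the first term of $q$ is at least $\langle\bar X,B^{-1}\bar X\rangle$. This exceeds $\|\bar X\|^2$ for $0\ne\bar X\in U$. The case $\bar X=0$ is clear.

*(iii) If $Z\subset T^\perp$ is a subspace invariant under all $\Lambda_s$, and $q$ is positive definite on $Z$, then $Z=\{0\}$.* Since $1\le b\le n-1$, the indicator vectors of the batches span $\mathbb R^n$. So $Z$ is invariant under each $N_i$. The map $\sum_iN_i$ is injective, as in (i), and hence maps $Z$ onto itself. Thus $Z$ is a product $Z_1\times\dots\times Z_n$.

Applying $N_k$ to vectors supported in block $i$ gives $B_kZ_i\subset Z_k$ for all $i,k$. Therefore $B_kZ_k=Z_k$, and all $Z_i$ equal one subspace $V\subset U^\perp$ that is invariant under every $B_k$. If $e\in V$ is a unit eigenvector of $B$ with eigenvalue $\beta$, then

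$$q\big((B_ie)_i\big)=\beta-\beta^2. \tag{5}$$

Hence $\beta<1$. By maximality $V\subset U$, so $V=\{0\}$.

**Step 3: rigidity.** Write $X=(u,z)\in T\times T^\perp$. Let $\mathcal O$ be the ring of germs of real-analytic functions of $X$ at $0$, let $\mathfrak m$ be its maximal ideal, and let $(z)$ be the ideal generated by the coordinates of $z$. The ring is local and Noetherian. So every proper ideal $\mathcal J$ has the following properties (Matsumura, 1986):

- $\bigcap_k(\mathcal J+\mathfrak m^k)=\mathcal J$ (Krull);
- $\mathcal J\cap\mathfrak m^k\subset\mathfrak m\mathcal J$ for large $k$ (Artin–Rees);
- a minimal generating set of $\mathcal J$ is a basis of $\mathcal J/\mathfrak m\mathcal J$ (Nakayama).

Call $\mathcal J$ *invariant* if $F\circ\varphi_s\in\mathcal J$ for all $F\in\mathcal J$ and all batches $s$.

**Claim 1.** *If $\mathcal J$ is invariant and $\mathcal J+\mathfrak m^2=(z)+\mathfrak m^2$, then $(z)\subset\mathcal J$.*

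Put $\mathcal J_k=\mathcal J+\mathfrak m^k$, and let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $u$. Since $(z)\subset\mathcal J_2$, the natural map $\mathcal P_k\to\mathcal J_k/\mathcal J_{k+1}$ is onto. It intertwines composition with $\Lambda_s$ and composition with $\varphi_s$.

By (ii), $q$ induces an inner product on $\mathcal P_k$, for which composition with $\Lambda_s$ is self-adjoint. The orthogonal complement of the kernel of the natural map is therefore invariant too. Choosing representatives in this complement defines a linear map $\sigma:\mathcal J_k\to\mathcal P_k$ with

$$\ker\sigma=\mathcal J_{k+1},\qquad \sigma(F\circ\varphi_s)=\sigma(F)\circ\Lambda_s. \tag{6}$$

*If $F\in\mathcal J_k$ depends only on $X_i$, then $P=\sigma(F)$ depends only on $u_i$.* To see this, let $w$ be a word covering exactly the indices other than $i$. It exists because $b\le n-1$. Then $F\circ\varphi_w=F$, so $P\circ\Lambda_w=P$.

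The map $\Lambda_w$ preserves $\{\delta\in T:\delta_i=0\}$ and is a strict $q$-contraction on it. Indeed, if $q(\Lambda_w\delta)=q(\delta)$, then $r_j(\delta)=0$ for $j\ne i$, so $q(\delta)=-\frac1n\sum_j\langle r_j(\delta),\delta_j\rangle=0$. Orbits in $T$ are bounded by (4). For such $\delta$ we thus get

$$P(u+\delta)-P(u)=P(\Lambda_w^ju+\Lambda_w^j\delta)-P(\Lambda_w^ju)\to0\quad(j\to\infty).$$

Now fix $a\in U^\perp$ and set

$$F_i=\langle a,X_i\rangle\quad(1\le i\le n),\qquad F_0=\langle a,t_1^{-1}(X_1)\rangle .$$

Each of these functions depends on one block. Each lies in $\mathcal J_2$, because its linear part vanishes on $T$. For a batch $s$ containing the index $1$,

$$F_0\circ\varphi_s=\langle a,\bar X\rangle=\frac1n\sum_{i=1}^nF_i .$$

Suppose that $F_0,\dots,F_n\in\mathcal J_k$ with $k\ge2$. Write $\sigma(F_0)=P_0(u_1)$ and $\sigma(F_i)=P_i(u_i)$. By (6),

$$P_0(B_1\bar u)=\frac1n\sum_{i=1}^nP_i(u_i)\qquad\text{for all }u\in U^n.$$

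Differentiating in $u_1$ and then in $u_2$ shows that the Hessian of $P_0$ vanishes. Since $k\ge2$, we get $P_0=0$, and then all $P_i=0$. So $F_0,\dots,F_n\in\mathcal J_{k+1}$. Induction and Krull's theorem prove the claim.

**Step 4: equations for the trapped states.** Let $\mathcal I$ be the ideal generated by the coordinates of $z\circ\varphi_w$ over all words, including the empty one. It is invariant and contained in $(z)+\mathfrak m^2$.

Let $\mathcal I'=\{F(u,0):F\in\mathcal I\}$, an ideal in the ring of germs on $T$, whose maximal ideal we denote by $\mathfrak m'$. Let $c(u)$ be a vector of minimal generators of $\mathcal I'$, possibly empty. Its entries lie in $\mathfrak m^2$, and the entries of

$$E=(z,c)$$

generate $\mathcal I$. They form a basis of $\mathcal I/\mathfrak m\mathcal I$. Indeed, in a linear relation the coefficients of $z$ vanish by looking at linear parts, and those of $c$ then vanish by setting $z=0$.

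Let $\psi_s(u)$ be the $u$-part of $\varphi_s(u,0)$. The ideal $\mathcal I'$ is invariant under composition with $\psi_s$, so $c\circ\psi_s\equiv\Theta_sc$ modulo $\mathfrak m'\mathcal I'$ for a constant matrix $\Theta_s$. The $z$-part of $\varphi_s(u,0)$ has entries in $\mathcal I'$. Moreover, $\varphi_s(u,z)-\varphi_s(u,0)\equiv(0,\Lambda_sz)$ modulo $\mathfrak m\cdot(z)$. Hence, near $0$,

$$E(\varphi_sX)=\big(M_s+O(\|X\|)\big)E(X),\qquad M_s=\begin{pmatrix}\Lambda_s|_{T^\perp}&D_s\\0&\Theta_s\end{pmatrix}, \tag{7}$$

with constant matrices $D_s$.

Call a word of length $\lceil n/b\rceil$ a *window*, and call a window *good* if it is covering. There are constants $C$ and $\theta<1$ such that, for any $j$ windows of which $N$ are good,

$$\|\Theta_{w_j}\cdots\Theta_{w_1}\|\le C(j+1)^C\theta^N. \tag{8}$$

Indeed, by Artin–Rees, $\mathcal I'/\mathfrak m'\mathcal I'$ is a quotient of an invariant subspace of $\mathfrak m'/(\mathfrak m')^k$ for some $k$. On the latter space, composition with the $\psi_s$ is block triangular by degree, with diagonal blocks $P\mapsto P\circ\Lambda_s$. Use the supremum norm on $\{u\in T:q(u)\le1\}$. By (4), (i) and (ii), the diagonal blocks of a window have norm at most $1$, and at most $\theta$ if the window is good. Each nonzero term of the expanded product has at most $k$ off-diagonal factors. This proves (8).

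**Claim 2.** *Let $C_1>0$ and $\mathcal C=\{(\zeta,\chi):q(\zeta)<0,\ \|(\zeta,\chi)\|>C_1\|\chi\|\}$. For every vector $\omega\ne0$ there is a word $w$ with $M_w\omega\in\mathcal C$.*

Fix a good window $w_0$. By (i), applied to real and imaginary parts, $\Lambda_{w_0}$ has no eigenvalue of modulus one. Also by (i), $q$ is positive definite on its stable subspace and negative definite on its unstable subspace. By (8), $\Theta_{w_0}$ has spectral radius below one.

So the unstable subspace of $M_{w_0}$ lies in $\{\chi=0\}$, and its nonzero vectors belong to the open cone $\mathcal C$. Any vector outside the stable subspace $S_0$ of $M_{w_0}$ therefore enters $\mathcal C$ under iteration of $M_{w_0}$. It remains to show that a subspace $S\subset S_0$ invariant under all $M_s$ must be zero.

By (iii), $S\cap\{\chi=0\}=\{0\}$. So there is a matrix $R$ with $\zeta=R\chi$ on $S$. Let $\mathcal J$ consist of the germs congruent, modulo $\mathfrak m\mathcal I$, to $\langle a,E\rangle$ for some $a\in S^\perp$. By (7) and the invariance of $S$, this is an invariant ideal contained in $\mathcal I$. It contains the entries of $z-Rc$, so $\mathcal J+\mathfrak m^2=(z)+\mathfrak m^2$.

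Claim 1 gives $(z)\subset\mathcal J$, and invariance then gives $\mathcal J=\mathcal I$. Since $E$ is a basis of $\mathcal I/\mathfrak m\mathcal I$, we conclude that $S=\{0\}$.

**Step 5: a constraint on convergent runs.** Call a sequence of windows $w_0,w_1,\dots$ *regular* if $w_0$ is good and every stretch of consecutive bad windows ending at index $j$ has length at most $K\log(j+2)$. Random windows are independent and are good with a fixed positive probability. By a union bound, we can fix $K$ so that a random sequence is regular with positive probability.

**Claim 3.** *There are $C_1,\eta_0>0$ with the following property. Let a regular sequence drive a run $X_{(j+1)}=\varphi_{w_j}(X_{(j)})$ that stays in the ball of radius $\eta\le\eta_0$ and tends to $0$. Then $E(X_{(0)})\notin\mathcal C$.*

Below, $C$ denotes constants, and $\varepsilon_j$ denotes sequences that decay faster than every power of $j$. They may change from line to line, but depend neither on the run nor on $\eta$. Regularity has two consequences:

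- The number of good windows with index in $[j/2,j)$ is at least $j/(C\log(j+2))-C$.
- A quantity that grows by a bounded factor per window is, at index $j$, at most $(j+2)^C$ times its value at the last good index.

By (i), there is $\kappa>0$ such that $q(\Lambda_wX)\le q(X)-\kappa\|X\|^2$ for all good $w$. By (3), $\Phi$ decreases along the run, and its limit is $0$. For good $j$ and small $\eta_0$ we therefore have

$$0\le\Phi(X_{(j+1)})\le\Phi(X_{(j)})-\tfrac\kappa4\|X_{(j)}\|^2,\qquad \Phi(X_{(j)})\le C\|X_{(j)}\|^2 .$$

So $\Phi$ contracts by a fixed factor at each good window. The two consequences above give $\|X_{(j)}\|\le\eta\varepsilon_j$ for all $j$.

Write $E_j=(z_j,c_j)=E(X_{(j)})$, and let $e<\infty$ be the supremum of $\|E_j\|$ over good $j$. By (7),

$$\|E_j\|\le(j+2)^Ce,\qquad \|E_{j+1}-M_{w_j}E_j\|\le\eta e\,\varepsilon_j .$$

Apply variation of constants to $c_j$, use (8), and split the sum at $j/2$. With $\gamma=\|c_0\|+\eta e$, this gives $\|c_j\|\le\gamma\varepsilon_j$. Consequently $\|z_{j+1}-\Lambda_{w_j}z_j\|\le\gamma\varepsilon_j$, and

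$$q(z_{j+1})\le q(z_j)-\kappa\,\mathbf 1_{\{w_j\text{ good}\}}\|z_j\|^2+\gamma e\,\varepsilon_j .$$

Suppose that $q(z_0)<0$. Summing over $j$ and using $z_j\to0$, we get $\|z_j\|^2\le C\gamma e$ for all good $j$. For these $j$ we also have $\|c_j\|^2\le C\gamma e$. Thus $e\le C(\|c_0\|+\eta e)$. For small $\eta_0$ this yields $\|E_0\|\le e\le C_1\|c_0\|$, which proves the claim.

**Step 6: conclusion.** Take $C_1$ from Claim 3. Combine Claim 2 and (7) with the openness of $\mathcal C$ and the compactness of the unit sphere. We obtain $\eta\le\eta_0$ and a finite set of words such that, whenever $\|X\|\le\eta$ and $E(X)\ne0$, one of these words satisfies $E(\varphi_wX)\in\mathcal C$.

Fix $l_0$. Let $\mathcal A$ be the event that $X^l\to0$ and that, for all $l\ge l_0$,

$$X^{l+1}=\varphi_{s_{l+1}}(X^l),\qquad\|X^l\|\le\eta,\qquad E(X^l)\ne0 .$$

Given $\mathcal F_l$, with probability at least a fixed $p>0$ the next batches spell the word chosen for $X^l$ and continue with a regular sequence. By Claim 3, $\mathcal A$ then fails. So $\mathbb P(\mathcal A\mid\mathcal F_l)\le1-p$ for all $l\ge l_0$, and Lévy's zero-one law gives $\mathbb P(\mathcal A)=0$.

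By (7), the equation $E=0$ persists once it holds near $0$. Hence, almost surely, a run converging to $x^*$ satisfies

$$E(X^l)=0\qquad\text{for all large }l. \tag{9}$$

In particular $X^l\in U^n$ for large $l$, which is b). A countable union over $x^*$ completes the proof. ∎

Neither the flat nor the restriction on $b$ can be removed. If the data are quadratic near $x^*$, then by (4) a run started in $x^*+U$ close to $x^*$ converges to $x^*$ almost surely. If $b=n$, the stable manifold of DCA has dimension equal to the number of positive eigenvalues of $A-B$, even when $U=\{0\}$.

### 2.3. Smooth problems

For smooth problems the trapping condition can be traced back to the starting point.

**Theorem 2.** *Let $g$ and the $h_i$ be real analytic on $\mathbb R^m$. For a nondegenerate saddle $x^*$, let $\mathcal B$ be the set of starting points from which $x^*$ is a limit point with positive probability.*

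*a) If $1\le b\le n-1$, then $\mathcal B$ has Lebesgue measure zero.*

*b) If $b=1$, then every $x^0\in\mathcal B$ satisfies $\nabla g(x^0)-\nabla g(x^*)\in AU$. In particular, $\mathcal B\subset x^*+U$ when $g$ is quadratic.*

*c) If $b=1$ and the $n$ vectors $\nabla h_i(x^1)-\nabla h_i(x^0)$ span $\mathbb R^m$, then almost surely every nondegenerate limit point is a strict local minimizer.*

*Proof.* We keep the notation of the previous proof. Now $\mathcal L=\mathbb R^m$, and each $t_i$ is an analytic diffeomorphism of $\mathbb R^m$.

a) By Theorem 1, each $x^0\in\mathcal B$ is a zero of one of the countably many analytic maps $x^0\mapsto z(\varphi_wX^0)$. Let $e\in U^\perp$ be a unit eigenvector of $B$ with eigenvalue $\beta>1$. The derivative of such a map at $x^*$ in the direction $e$ is $\Lambda_w(B_ie)_i$. By (4) and (5), $q$ is negative at this vector. So the map is not identically zero, and its zero set is null.

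b) For $b=1$, each $\varphi_i$ is an analytic diffeomorphism of $\mathbb R^{mn}$. The increasing chain of ideals $\mathcal I\circ\varphi_i^{-k}$ stabilizes, so $\mathcal I$ is also invariant under $\varphi_i^{-1}$.

Let $\mathfrak F$ be the family of analytic functions on $\mathbb R^{mn}$ whose germs at $0$ lie in $\mathcal I$. It is stable under composition with all $\varphi_i^{\pm1}$. The ring of germs of real-analytic functions along a closed ball is Noetherian (Frisch, 1967). Hence finitely many members of $\mathfrak F$ generate all the others on the unit ball. Each of these finitely many members is a combination of the entries of $E$ near $0$. So, on one fixed neighborhood of $0$, the equation $E(X)=0$ implies $F(X)=0$ for all $F\in\mathfrak F$.

If $x^0\in\mathcal B$, then by (9) there is a word $w$ such that all members of $\mathfrak F$ vanish at $\varphi_wX^0$. Composing with $\varphi_w^{-1}$ shows that they all vanish at $X^0$. For $a\in U^\perp$, apply this to $\langle a,\bar X\rangle\circ\varphi_1^{-1}=\langle a,t_1^{-1}(X_1)\rangle$. The result is b).

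c) The same argument, applied to $z$ and $z\circ\varphi_i$, shows that $x^0\in\mathcal B$ forces $\nabla h_i(x^1)-\nabla h_i(x^0)\in AU$ for all $i$. At a saddle, $AU$ is a proper subspace, so the rank condition excludes this. There are only countably many nondegenerate saddles. ∎

For example, take $f_{1,2}(x)=\frac12x_1^2+\cos x_2\pm x_1x_2$, $g=\frac32\|x\|^2$, $h_i=g-f_i$ and $x^0=(1,0)$. DCA converges to the saddle at the origin. The two vectors in c) are $-\frac13(2,\mp1)$, and all critical points are nondegenerate. So almost surely every limit point of SDCA is a strict local minimizer.

For $b=1$, a condition on the Hessians can replace both analyticity and nondegeneracy. Call a critical point of a $C^2$ problem an *irreducible saddle* if every nonzero subspace invariant under all $A^{-1}B_i$ contains a vector $e$ with $\langle e,(A-B)e\rangle<0$. Such points may be degenerate and need not be isolated.

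**Theorem 3.** *Let $g$ and the $h_i$ be $C^2$, let $b=1$, and suppose that $x^0$ is not critical. Then almost surely no limit point of SDCA is an irreducible saddle.*

*Proof.* When index $i$ is drawn, the next displacement is $\Delta=\frac1n\tilde A^{-1}\tilde B_i\xi_i$, where $\tilde A$ and $\tilde B_i$ are Hessians of $g$ and $h_i$ averaged along segments. The new lags are $\xi_i'=\Delta$ and $\xi_k'=\xi_k+\Delta$ for $k\ne i$. This linear map is invertible, so $\xi^l\ne0$ for all $l$.

Fix an irreducible saddle $x^*$ and take $A=\mathrm{Id}$. Near $x^*$ the lag map is close to the invertible map $\Gamma_i$ obtained with $\Delta=B_i\xi_i/n$. With $r=(r_i)_i$ as in Step 2, we have $r(\Lambda_iX)=\Gamma_ir(X)$.

Let $Z\ne\{0\}$ be a subspace invariant under all $\Gamma_i$, and let $Z_i$ be its projection on block $i$. The blocks of $(\Gamma_i-\mathrm{Id})\xi$ show that $B_iZ_i\subset Z_k$ for all $i,k$. So the $Z_i$ coincide and are invariant under all $B_k$. They therefore contain an eigenvector $e$ of $B$ with eigenvalue above one.

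For each $i$, choose $\xi\in Z$ with $\xi_i=e$, and add the resulting vectors $(\Gamma_i-\mathrm{Id})\xi$. The sum is $(Be-e)_k=r(X)$, where $X=(B_ie)_i$. So $r(X)\in Z$, and $q(X)<0$ by (5).

The symmetric operator of $q$ is $-r/n$, so $|q|\le C\|r\|^2$ even when $q$ is singular. By (4), $-q$ never decreases along the linear run from $X$. It grows by a fixed factor whenever the largest $r_i$ is selected, which has conditional probability at least $1/n$. Thus the orbit of $r(X)$ grows exponentially almost surely.

We now use the following theorem of Furstenberg & Kifer (1983). For i.i.d. invertible matrices taking finitely many values, there is a filtration by common invariant subspaces such that the almost sure exponential growth rate of a fixed nonzero vector depends only on the smallest member containing it, and increases with that member. We have shown that the smallest nonzero member contains a vector with positive rate. So every nonzero vector has positive rate.

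By bounded convergence, each unit vector $\xi$ has some $k$ with $\mathbb E\log\|\Gamma_{i_k}\cdots\Gamma_{i_1}\xi\|>2$. By compactness and continuity, there are $k_0$ and $\delta>0$ such that, whenever $\|x^{l+1}-x^*\|\le\delta$ and $\|\xi^l\|\le\delta$, some $\mathcal F_l$-measurable $k\le k_0$ satisfies

$$\mathbb E\big[\log\|\xi^{l+k}\|\,\big|\,\mathcal F_l\big]\ge\log\|\xi^l\|+1. \tag{10}$$

Start at a time with $\|x^{l+1}-x^*\|\le\delta/2$ and $\|\xi^l\|<\epsilon\le\delta$. Let $\nu_j$ be the norm of the lag vector after $j$ such blocks of steps. Stop at the first $j=\tau$ for which $\nu_j\ge\epsilon$ or the iterate is outside the $\delta$-ball. Up to time $\tau$ we have $\nu_j\le C\epsilon$, so (10) gives $\mathbb E\tau<\infty$.

By (10) and Jensen's inequality, $\nu_j$ at least doubles in conditional expectation. Hence $\mathbb E\sum_{j<\tau}\nu_j\le C\epsilon$. The iterate moves by at most $C\nu_j$ during block $j$. For small $\epsilon$, it therefore leaves the ball with probability at most $1/2$, and so $\|\xi\|$ reaches $\epsilon$ with probability at least $1/2$.

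Since $\xi^l\to0$, Lévy's law shows that almost surely the $\delta/2$-ball is visited only finitely often. Countably many such open balls cover all irreducible saddles. ∎

## 3. Application to Group Variable Selection in Multiclass Logistic Regression

Let $a_1,\dots,a_n\in\mathbb R^d$ have labels $y_i\in\{1,\dots,Q\}$, with $Q\ge2$, and write $\tilde a=(1,a)$. Let $W$ be a $(d+1)\times Q$ matrix whose row $0$ holds the intercepts, and put $p(a)=\mathrm{softmax}(W^T\tilde a)$. The model of Le Thi et al. (2017) is

$$\min_W\ \frac1n\sum_{i=1}^nf_i(W)+\lambda\sum_{j=1}^d\big(1-e^{-\alpha\|W_{j,:}\|}\big),\qquad f_i(W)=-\log p_{y_i}(a_i). \tag{11}$$

We use decomposition (2), which satisfies the standing assumptions.

Let $\mathcal W$ be the space of *centered* matrices, those whose rows sum to zero. Its dimension is $m=(d+1)(Q-1)$. SDCA started in $\mathcal W$, for instance at $0$, stays in $\mathcal W$. Centering preserves the loss and does not increase the penalty, so a local minimizer in $\mathcal W$ is a local minimizer of (11).

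**Theorem 4.** *Fix $\lambda,\alpha>0$, and fix labels such that every class has at least $2m+1$ samples. For Lebesgue-almost every design $(a_1,\dots,a_n)$, the following holds for every $\rho>L$, every $1\le b\le n-1$ and every $W^0\in\mathcal W$. Almost surely, one of these alternatives occurs:*

*a) $\|W^l\|\to\infty$;*

*b) $W^l$ is constant for large $l$;*

*c) $W^l$ converges to a strict local minimizer of (11) in $\mathcal W$.*

*Proof.* By Theorem 1, it suffices to show that, for almost every design, every critical point is nondegenerate and has $U=\{0\}$ or $U=\mathcal L$.

We use the finite witness theorem (Amir et al., 2023; see also Sontag, 2002). It states that if $\psi$ is real analytic on $\mathbb R^r\times\mathbb R^d$, then almost every $(a_1,\dots,a_{r+1})$ has this property: for every $\vartheta$, if $\psi(\vartheta,a_i)=0$ for all $i$, then $\psi(\vartheta,\cdot)\equiv0$. Vector-valued maps are covered by taking squared norms.

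**Nondegeneracy.** Let $G\in\mathcal W$ be the gradient of the average loss. We first show that, for almost every design and every $W$, the derivative of $G$ with respect to $(W_{0,:},a_1,\dots,a_n)$ maps onto $\mathcal W$.

Let $Y\in\mathcal W$ be orthogonal to its image. We have $\langle Y,\nabla f_i\rangle=\langle Y^T\tilde a_i,p(a_i)\rangle-(Y^T\tilde a_i)_{y_i}$. Differentiating in $a_i$ gives

$$\nabla_a\langle Y^T\tilde a,p(a)\rangle\big|_{a=a_i}=Y_{1:d,\,y_i}.$$

Apply the witness theorem to each class, with the $2m$ parameters $(W,Y)$. The left side then equals every column of $Y_{1:d,:}$, for all $a$. These columns thus agree, and they vanish because $Y$ is centered. Differentiating in the intercepts now gives $\sum_i\mathrm{Var}_{p(a_i)}(Y_{0,:})=0$, so $Y=0$.

For $S\subset\{1,\dots,d\}$, let $\mathcal L$ be the subspace of $\mathcal W$ supported on the rows $\{0\}\cup S$. Let $\mathcal W_S$ be its open subset where all rows in $S$ are nonzero. Let $G_S$ be $G$ plus the gradient of the penalty terms in $S$. A critical point in $\mathcal W_S$ satisfies $G_S\in\mathcal L^\perp$, and the rows of $G_S$ outside $S$ have norm at most $\lambda\alpha$.

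Apply the parametric transversality theorem to $G_S$, with the design as parameter, on the open set where the derivative above is onto. Use these pairs of domain and target:

1. $\mathcal W_S$ and $\mathcal L^\perp$;
2. $\mathcal W_S$ and $\{Y\in\mathcal L^\perp:\|Y_{j,:}\|=\lambda\alpha\}$, for a feature $j\notin S$;
3. $\{W\in\mathcal W_S:W_{1:d,k}=W_{1:d,k'}\}$ and $\mathcal L^\perp$, for $k\ne k'$ and $S\ne\emptyset$.

For almost every design, the first pair gives (N3). In the other two, the dimension of the domain is less than the codimension of the target, so there are no solutions. This gives (N1), and shows that the columns of $W_{1:d,:}$ are distinct at every critical point with $S\ne\emptyset$. Condition (N2) is clear.

**The trapping subspace.** If $S=\emptyset$, the Hessian in the intercepts is positive definite, so $U=\mathcal L$. Let $S\ne\emptyset$, and suppose that $\{0\}\ne U\ne\mathcal L$. Let $U'$ be the $A$-orthogonal complement of $U$ in $\mathcal L$.

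For $Y\in U$ and $Y'\in U'$ we have $\langle Y',B_iY\rangle=0$. On $\mathcal L$, the matrix $B_i+\nabla^2f_i$ does not depend on $i$. Hence

$$\mathrm{Cov}_{p(a)}\big(Y^T\tilde a,\,Y'^T\tilde a\big)=\kappa$$

at all $a=a_i$, for some constant $\kappa$. The parameters $(W,Y,Y',\kappa)$ have dimension $3m+1$, and $n\ge3m+2$. So the witness theorem extends the identity to all $a$. Along a generic ray, $p(a)$ concentrates exponentially fast on one class, because the columns of $W_{1:d,:}$ are distinct. Therefore $\kappa=0$.

For each $a$, the spaces $\{Y^T\tilde a:Y\in U\}$ and $\{Y'^T\tilde a:Y'\in U'\}$ together span $\mathbf 1^\perp\subset\mathbb R^Q$. They are orthogonal for the positive definite form $\mathrm{Cov}_{p(a)}$. Let $\Pi(a)$ be the projection on the first along the second.

For every $Y\in\mathcal L$, the map $a\mapsto\Pi(a)Y^T\tilde a$ is affine, since it is given by the $U$-component of $Y$. Take $w\in\mathbf 1^\perp$ and $j\in S$. Then both $\Pi(a)w$ and its product with the $j$-th coordinate of $a$ are affine in $a$, so $\Pi(a)$ is constant. The two spaces are thus fixed nonzero subspaces $V$ and $V'$.

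Let $H$ and $H'$ be the Euclidean orthogonal complements of $V'$ and $V$ in $\mathbf 1^\perp$. They are nonzero, and $H\oplus H'=\mathbf 1^\perp$. For every $a$, the matrix $\mathrm{diag}\,p-pp^T$ maps $V$ onto $H$ and $V'$ onto $H'$. If it maps $w$ to $\omega\in H$ and $w'$ to $\omega'\in H'$, then

$$\sum_{k=1}^Q\frac{\omega_k\omega_k'}{p_k(a)}=\mathrm{Cov}_{p(a)}(w,w')=0 .$$

The functions $1/p_k$ are linearly independent, being a common factor times exponentials with distinct slopes. So $\omega_k\omega_k'=0$ for all $k$, and $H$ and $H'$ have disjoint supports. Both consist of vectors with zero sum. Hence $\dim H+\dim H'\le Q-2$, which contradicts $H\oplus H'=\mathbf 1^\perp$. ∎

Alternative b) cannot be dropped, since a run started at a saddle stays there. The theorem says that a saddle can only be hit exactly and is almost surely never approached asymptotically.

## 4. Conclusions

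Sampling changes which points DCA can converge to. For locally analytic data and any batch smaller than the full sample, the stable manifold of a nondegenerate saddle is replaced by a flat, which SDCA must enter in finite time in order to converge there. For globally analytic data and batch size one, a rank test at the start excludes all such saddles. In the $\ell_{2,0}$ classification model with a generic design and enough samples per class, a bounded centered run that does not become constant converges almost surely to a local minimizer.

These results are asymptotic and give no bound on the escape time. Degenerate saddles are covered only by Theorem 3. Whether the flatness theorem has an analogue for them remains open.
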